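# Simplicial Covers of Optimal Size in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplicial cover algorithm is given for minimizing a concave function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, over a compact convex set satisfying the Slater condition. It has the convergence properties that Horst, Thoai, and de Vries proved for their method. In addition, it reaches accuracy $\varepsilon\le V$ with at most $(Cn)^{n/2}(V/\varepsilon)^{(n-1)/2}$ simplices, where $C$ is an absolute constant and $V$ measures the variation of $f$. Up to the value of $C$, this is worst-case optimal among methods that bound $f$ by its convex envelopes on simplices. With such bounds and the customary initial simplex, every radial subdivision rule, including bisection and ω-subdivision, needs $(cn)^n$ simplices on one problem at accuracy $V/2$. Up to an exponential factor, this is the square of the number needed by covers.

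**Key words.** Concave minimization, simplicial covers, radial subdivision, branch and bound, complexity

## 1. Introduction and Survey of Earlier Methods

This article determines how many simplices are needed, in the worst case, to solve the problem

(P) minimize $f(x)$, subject to $x\in D:=\{x\in\mathbb R^n:g(x)\le0\}$

by means of convex envelopes. Here $n\ge 2$, $f:\mathbb R^n\to\mathbb R$ is concave, $g:\mathbb R^n\to\mathbb R$ is convex, $D$ is compact, and a point $p$ with $g(p)<0$ is known. No smoothness is assumed. The optimal value $m$ is attained on the boundary $\partial D$. Accuracy is measured against any number $V>0$ satisfying

$$f(z)-f(2z-z')\le V\qquad(z,z'\in D).\tag{1}$$

One may take the diameter of $D$ times a Lipschitz constant of $f$ on $2D-D$.

Simplicial methods go back to Horst (1976). On an $n$-simplex $M$, the convex envelope $\varphi_M$ of $f$ is its affine interpolant at the vertices. For any polyhedron $P\supset D$,

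$$\beta(M):=\min\{\varphi_M(x):x\in M\cap P\}\qquad(\min\emptyset=\infty)\tag{2}$$

is a lower bound for $f$ on $M\cap D$ (Benson and Horst, 1991).

Simplices are usually refined by *radial subdivision*. One chooses a point $w=\sum t_iv^i$ of $M=\operatorname{conv}\{v^0,\dots,v^n\}$ and, for each $t_i>0$, forms the simplex in which $w$ replaces $v^i$. Bisection takes the midpoint of a longest edge. The ω-subdivision takes a solution of the relaxed problem, and its convergence was established by Locatelli and Raber (2000). Further convergent radial rules are due to Kuno and Buckland (2012) and Kuno and Ishihama (2016).

Horst, Thoai, and de Vries (1992), cited below as HTV, allowed the simplices to overlap. They cover a simplex by corner simplices and a deletable inner simplex, with bisection as a safeguard. Their Theorem 3.1 states that the upper and lower bounds tend to $m$ and that all limit points of the iterates are optimal. It gives no rate, and the advantage of covers is supported by experiments only.

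The closest quantitative results come from convex geometry. In fixed dimension, a convex body can be approximated to accuracy $\eta$ by a polytope with $O(\eta^{-(n-1)/2})$ facets (Dudley, 1974), and even with that many faces in total (Arya, Arya, da Fonseca, and Mount, 2022). Arya, da Fonseca, and Mount (2024) cover a well-centered body by $2^{O(n)}\eta^{-(n-1)/2}$ Macbeath regions lying in its $(1+\eta)$-fold dilate. We use their kind of cover, together with the idea of building such covers level by level (Arya, da Fonseca, and Mount, 2017). Thus the exponent $(n-1)/2$ is classical. Our contribution is the optimal number of *simplices* in dimension and accuracy together, an algorithm that attains it, and a proof that radial subdivision of the customary initial simplex cannot.

Section 2 constructs the covers. Section 3 presents a deterministic algorithm without bisection, which satisfies the conclusions of HTV's theorem and reaches accuracy $\varepsilon\le V$ with at most

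$$(Cn)^{n/2}(V/\varepsilon)^{(n-1)/2}\tag{3}$$

simplices. Section 4 proves three worst-case lower bounds for methods using (2):

- Every such method needs the number (3), with a smaller constant.
- Started from the customary initial simplex, every radial rule needs $(cn)^n$ simplices at $\varepsilon=V/2$.
- Under natural implementation conventions, the algorithm of HTV needs $(cn)^n$ simplices at $\varepsilon=V/2$, and $c_n(V/\varepsilon)^{n-1}$ simplices for small $\varepsilon$. Both exponents in (3) are therefore doubled.

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $U$ for the Euclidean unit ball, $\omega_n$ for its volume, and $K^\circ$ for the polar of $K$. "Symmetric" means symmetric about the origin.

## 2. A Class of Boundary Covers

In this section we assume

$$0\in\operatorname{int}D,\qquad \operatorname{vol}D\cdot\operatorname{vol}D^\circ\le2^n\omega_n^2.\tag{4}$$

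The algorithm will arrange this by a translation. Let $\rho$ be the gauge of $D$ and $h$ its support function. For $0<\eta\le1$ and $\rho(x)<1+\eta$, put

$$B_\eta(x):=\{u:x\pm u\in(1+\eta)D\}.$$

This is a symmetric convex body, and $x+B_\eta(x)$ is the Macbeath region of $(1+\eta)D$ at $x$. The first lemma collects standard properties.

**LEMMA 2.1.**

(a) *If $y\in x+\frac12B_\eta(x)$, then $\frac12B_\eta(x)\subset B_\eta(y)\subset\frac32B_\eta(x)$.*

(b) *If $u\in tB_\eta(x)$ and $0\le t\le1$, then $|\rho(x+u)-\rho(x)|\le t(1+\eta-\rho(x))$.*

(c) *If $\rho(x)\le1+\eta/4$, then $\frac13B_\eta(x)\subset B_{\eta/2}(x)\subset B_\eta(x)$.*

*Proof.* (a) Write $y=x+u/2$ with $u\in B_\eta(x)$, and use

$$y\pm\tfrac12w=\tfrac12(x+u)+\tfrac12(x\pm w),\qquad x\pm\tfrac23w=\tfrac23(y\pm w)+\tfrac13(x-u).$$

(b) Convexity gives $\rho(x\pm u)\le\rho(x)+t(1+\eta-\rho(x))$ and $\rho(x+u)\ge2\rho(x)-\rho(x-u)$.

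(c) For $u\in\frac13B_\eta(x)$ we have $\rho(x\pm u)\le\frac23(1+\eta/4)+\frac13(1+\eta)=1+\eta/2$. The second inclusion is clear. □

A *$t$-net* of a symmetric $n$-dimensional polytope $F$, where $0<t\le 1$, is a set $Z\subset F$ with $F\subset Z+tF$ and $|Z|\le(5/t)^n$. To obtain one, take a sufficiently fine grid in $F$ and extract a maximal subset that is $t/2$-separated in the norm of $F$. The size bound follows by comparing volumes.

**DEFINITION 2.1.** A *frame* at $x$, for a given $\eta$, is a symmetric polytope $E$ with $\frac12B_\eta(x)\subset E\subset B_\eta(x)$.

**LEMMA 2.2.** *Given a symmetric polytope $F$ and $s\ge1$ with $F\subset B_\eta(x)\subset sF$, a frame at $x$ can be found with at most $2(20s)^n$ evaluations of $g$.*

*Proof.* Let $B=B_\eta(x)$, and let $Z$ be a $1/(4s)$-net of $sF$. Two evaluations decide whether a point lies in $B$. Put $E=\operatorname{conv}(\pm(Z\cap B))$.

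Each point of $\frac34B$ differs from some $z\in Z$ by an element of $\frac14F\subset\frac14B$, and this $z$ lies in $B$. Hence $\frac34B\subset E+\frac14B$. Comparing support functions gives $\frac12B\subset E$. □

**DEFINITION 2.2.** *Selection at level $\eta$* scans a finite list $Y$ of points. A point $y$ is skipped if $|\rho(y)-1|>\eta/4$, or if $y\in x+\frac1{16}E_x$ for a previously accepted $x$. Otherwise $y$ is accepted and a frame $E_y$ is computed. Accepted points are called *sites*. The *cell* of a site $x$ is $x+\frac18E_x$.

The condition $|\rho(y)-1|\le\eta/4$ is equivalent to $g(y/(1+\eta/4))\le0\le g(y/(1-\eta/4))$, so no line search is needed.

**LEMMA 2.3.**

(a) *If $z\in\partial D$ and $Y$ meets $z+\frac1{96}B_\eta(z)$, then $z$ lies in a cell.*

(b) *The sets $x+\frac1{128}B_\eta(x)$, where $x$ runs over the sites, are pairwise disjoint.*

*Proof.* (a) Let $y\in Y\cap(z+\frac1{96}B_\eta(z))$. By Lemma 2.1(b), $|\rho(y)-1|\le\eta/96$. Hence $y\in x+\frac1{16}E_x$ for some site $x$, possibly $y$ itself. Lemma 2.1(a) gives

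$$B_\eta(z)\subset2B_\eta(y)\subset3B_\eta(x)\subset6E_x.$$

Therefore $z\in x+(\frac1{16}+\frac6{96})E_x=x+\frac18E_x$.

(b) Suppose that the sets belonging to $x$ and to a later site $x'$ share a point $w$. Then $B_\eta(x')\subset2B_\eta(w)\subset3B_\eta(x)$. It follows that $x'-x\in\frac4{128}B_\eta(x)\subset\frac1{16}E_x$, so $x'$ would have been skipped. □

Next we cover each cell by overlapping translates of a single simplex.

**LEMMA 2.4.** *For each site $x$ one can construct a family $\mathcal M(x)$ of at most $(18\pi e^2n)^{n/2}$ $n$-simplices which cover its cell and lie in $x+\frac12B_\eta(x)$.*

*Proof.* Choose vertices $a_1,\dots,a_n$ of $E=E_x$ that maximize $\Delta=|\det(a_1,\dots,a_n)|$. By multilinearity, $\Delta$ is also the maximum over all $n$-tuples in $E$. Put

$$S=\operatorname{conv}\{0,a_1,\dots,a_n\},\qquad \Pi=\Big\{\sum t_ja_j:0\le t_j\le1/n\Big\}.$$

Then $\Pi\subset S\subset E$. The translates of $\Pi$ by the lattice generated by the $a_j/n$ tile $\mathbb R^n$.

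Let $\mathcal M(x)$ consist of the simplices $x+\frac18(w+S)$, for those lattice points $w$ for which $w+\Pi$ meets $E$. These simplices cover the cell. Since $w+S\subset3E$, they lie in $x+\frac12B_\eta(x)$, and their number is at most

$$\operatorname{vol}(3E)/\operatorname{vol}\Pi=(3n)^n\operatorname{vol}E/\Delta.$$

We bound this by the determinant estimate of Dvoretzky and Rogers (1950). The ratio is invariant under linear maps, so assume that $U$ is the ellipsoid of least volume containing $E$. By John (1948), there are unit vectors $u_i\in E$ and weights $c_i>0$ with $\sum c_iu_iu_i^T=I$ and $\sum c_i=n$. The Cauchy–Binet formula gives

$$1\le\Delta^2\sum_{|J|=n}\prod_{i\in J}c_i\le\Delta^2n^n/n!\le\Delta^2e^n.$$

Together with $\operatorname{vol}E\le\omega_n\le(2\pi e/n)^{n/2}$, this proves the claim. □

To count the sites, we use three classical inequalities for a convex body $K$:

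- $\operatorname{vol}K\operatorname{vol}K^\circ\le\omega_n^2$ if the centroid of $K$ is $0$ (Santaló, 1949).
- $\operatorname{vol}K\operatorname{vol}K^\circ\ge c^n\omega_n^2$ if $K$ is symmetric (Bourgain and Milman, 1987).
- $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$ (Rogers and Shephard, 1957).

The following estimate is, in substance, that of Arya, da Fonseca, and Mount (2024), who also argue by polarity. We give a short proof of the form needed here.

**THEOREM 2.1.** *Under (4), selection at level $\eta$ produces at most $C^n\eta^{-(n-1)/2}$ sites, whatever the list $Y$.*

*Proof.* Let $N$ be the number of sites, and let $\Lambda=\{w:|\rho(w)-1|\le\eta/2\}$. Then $\operatorname{vol}\Lambda\le C^n\eta\operatorname{vol}D$.

By Lemma 2.1(b), the disjoint sets of Lemma 2.3(b) lie in $\Lambda$. On the set belonging to $x$ we have $B_\eta(w)\subset\frac32B_\eta(x)$. Hence

$$N\le192^n\int_\Lambda\frac{dw}{\operatorname{vol}B_\eta(w)}.\tag{5}$$

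For $w\in\Lambda$, consider the convex set

$$A(w)=\{a\in D^\circ:h(a)-\langle a,w\rangle\le\eta\},$$

and let $K=(1+\eta)D-w$. A point $a\in K^\circ$ satisfies $(1+\eta)h(a)-\langle a,w\rangle\le1$. Since $\langle a,w\rangle\le(1+\eta/2)h(a)$, we get $h(a)\le2/\eta$, and so $K^\circ\subset(2/\eta)A(w)$. Moreover, $B_\eta(w)^\circ=\operatorname{conv}(K^\circ\cup-K^\circ)\subset K^\circ-K^\circ$. The Bourgain–Milman and Rogers–Shephard inequalities yield

$$1/\operatorname{vol}B_\eta(w)\le C^n\omega_n^{-2}\eta^{-n}\operatorname{vol}A(w).\tag{6}$$

We claim that

$$\int_\Lambda(\operatorname{vol}A(w))^2\,dw\le(12\eta)^n\omega_n^2\operatorname{vol}D^\circ.\tag{7}$$

The integrand equals $2^n\operatorname{vol}\{(a,u):a\pm u\in A(w)\}$. Fix $a\in\operatorname{int}D^\circ$, and put

$$X_a=\{w\in\Lambda:a\in A(w)\},$$

$$Q_a=\{u:a\pm u\in D^\circ,\ h(a+u)+h(a-u)\le2h(a)+3\eta\}.$$

The set $Q_a$ is a symmetric convex body. Note that $\langle b,w\rangle\le h(b)+\eta/2$ for $b\in D^\circ$ and $w\in\Lambda$. Consequently, $a\pm u\in A(w)$ implies $w\in X_a$ and $u\in Q_a$. For $w,w'\in X_a$ and $u\in Q_a$, the same inequality gives

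$$\langle u,w\rangle\le h(a+u)-h(a)+\tfrac32\eta,\qquad-\langle u,w'\rangle\le h(a-u)-h(a)+\tfrac32\eta.$$

Adding, we obtain $\langle u,w-w'\rangle\le6\eta$. Thus $X_a$ lies in a translate of $6\eta Q_a^\circ$, and Santaló's inequality gives $\operatorname{vol}X_a\operatorname{vol}Q_a\le(6\eta)^n\omega_n^2$. Integration over $a$ proves (7).

By (5), (6), (7) and the Cauchy–Schwarz inequality,

$$N\le C^n\eta^{-(n-1)/2}\big(\operatorname{vol}D\operatorname{vol}D^\circ/\omega_n^2\big)^{1/2}.$$

Now apply (4). □

## 3. The Algorithm

The input includes a tolerance $\varepsilon\ge0$ and radii $r,R>0$ with $p+rU\subset D\subset p+RU$. Such radii can be obtained from line searches along the coordinate directions and from any simplex containing $D$. The number $V$ is not used.

*Iteration 0.*

**0.1.** Take a cubic grid of mesh $r/(2\sqrt n)$, and let $D_0$ be the convex hull of its points in $D$. Move the origin to the centroid of $D_0$. Put $r_0=r/(n+1)$ and $\eta_0=1$.

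**0.2.** Choose a grid $Y_0$ in $2RU$ which comes within distance $r_0/96$ of every point of $D$. Select sites from $Y_0$ at level $\eta_0$. Compute their frames by Lemma 2.2, with $F$ a cube inscribed in $\frac34r_0U$.

**0.3.** Perform Steps k.3 and k.4 with $k=0$.

*Iteration $k$ $(k\ge1)$.*

**k.1.** Put $\eta_k=2^{-k}$. For each active site $x$ of iteration $k-1$, take a $\frac1{72}$-net $Z_x$ of $E_x$. Let $Y_k$ be the union of the sets $x+\frac18Z_x$.

**k.2.** Select sites from $Y_k$ at level $\eta_k$. For a site taken from $x+\frac18Z_x$, apply Lemma 2.2 with $F=\frac16E_x$ and $s=18$.

**k.3.** For every new site $x$ and every $M\in\mathcal M(x)$, compute $\beta(M)$ by (2), using any polyhedron $P\supset D$. For each vertex $v$ of $M$, also evaluate $f$ at the feasible point $v/(1+\eta_k)$. Let $y^k$ be the best feasible point evaluated so far, and put $\gamma_k=f(y^k)$.

**k.4.** Let $\beta_k$ be the minimum of $\gamma_k$ and the bounds $\beta(M)$ of this iteration. If $\gamma_k-\beta_k\le\varepsilon$, stop. Otherwise let $r^k$ solve a program (2) of this iteration with value $\beta_k$. Declare a site $x$ *active* if $\beta(M)<\gamma_k$ for some $M\in\mathcal M(x)$, and go to iteration $k+1$.

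**LEMMA 3.1.** *After Step 0.1, condition (4) holds, and all applications of Lemma 2.2 are valid. The cells of iteration 0 cover $\partial D$. Every point of $\partial D$ in the cell of an active site of iteration $k-1$ lies in a cell of iteration $k$.*

*Proof.* Each point of $\frac12(p+D)$ is the center of a ball of radius $r/2$ in $D$, and this ball contains its grid cube. Hence $D_0\supset\frac12(p+D)$ and $\operatorname{vol}D_0\ge2^{-n}\operatorname{vol}D$. After the translation, $D^\circ\subset D_0^\circ$, so Santaló's inequality for $D_0$ gives (4).

A body with centroid $0$ satisfies $-D_0\subset nD_0$. Therefore $rU\subset D_0-D_0\subset(n+1)D_0$, and $r_0U\subset D\subset2RU$. At a site $y$ of iteration 0 it follows that $\frac34r_0U\subset B_1(y)\subset4RU$. So Lemma 2.2 applies, with $s$ depending only on $n$ and $R/r$. For $z\in\partial D$ we have $r_0U\subset B_1(z)$, and Lemma 2.3(a) shows that $z$ lies in a cell.

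Now let $k\ge1$, let $\eta=\eta_k$, and let $x$ be an active site of iteration $k-1$. If $y\in x+\frac18E_x$ and $\rho(y)\le1+\eta/4$, then Lemma 2.1(a) and (c) give

$$\tfrac16E_x\subset\tfrac13B_{2\eta}(y)\subset B_\eta(y)\subset\tfrac32B_{2\eta}(x)\subset3E_x.\tag{8}$$

This justifies Step k.2. If $z\in\partial D$ lies in the cell of $x$, then $Y_k$ meets $z+\frac1{576}E_x$. By (8) applied to $z$, this set lies in $z+\frac1{96}B_\eta(z)$. Lemma 2.3(a) completes the proof. □

**THEOREM 3.1.** *For every problem (P) and every $V$ satisfying (1), the algorithm has the following properties.*

(i) *In every iteration, $\beta_k\le m\le\gamma_k\le\beta_k+2^{-k}V$.*

(ii) *If $\varepsilon=0$ and the algorithm does not stop, then $\lim\gamma_k=\lim\beta_k=m$, and all limit points of $\{y^k\}$ and of $\{r^k\}$ solve (P).*

(iii) *If $0<\varepsilon\le V$, the algorithm stops after generating at most*

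$$(Cn)^{n/2}(V/\varepsilon)^{(n-1)/2}$$

*simplices in total. Each simplex costs one linear program and $2(n+1)$ evaluations of $f$. The number of evaluations of $g$ is at most $C^n(V/\varepsilon)^{(n-1)/2}$, plus a number for iteration 0 that depends only on $n$ and $R/r$.*

*Proof.* Write $\eta=\eta_k$. For $x\in(1+\eta)D$ and $z=x/(1+\eta)$ we have $x=(1-\eta)z+\eta(2z)$. Concavity and (1), with $z'=0$, give

$$f(x)\ge f\big(x/(1+\eta)\big)-\eta V\ge m-\eta V.\tag{9}$$

(i) All vertices $v$ generated in iteration $k$ lie in $(1+\eta)D$. By (9) and Step k.3, they satisfy $f(v)\ge\gamma_k-\eta V$. Since $\beta(M)$ is at least the smallest value of $f$ at a vertex of $M$, we get $\beta_k\ge\gamma_k-\eta V$.

Clearly $\gamma_k\ge m$, and $\beta_k\le m$ holds if $\gamma_k=m$. Suppose that $\gamma_k>m$, and let $z^*\in\partial D$ be optimal. If $z^*$ lies in the cell of a site $x$ of iteration $j\le k$, then some $M\in\mathcal M(x)$ contains it, and

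$$\beta(M)\le\varphi_M(z^*)\le m<\gamma_j.$$

For $j<k$ this makes $x$ active. By Lemma 3.1 and induction, $z^*$ lies in a cell of iteration $k$. Hence $\beta_k\le m$.

(ii) The assertions on $\beta_k$, $\gamma_k$ and $y^k$ follow from (i). Let $M\in\mathcal M(x)$ be the simplex that yields $r^k$. It has a vertex $v$ with $f(v)\le\beta_k\le m$.

Both $v$ and $r^k$ lie in $x+\frac12B_\eta(x)$. Therefore $w=v+\frac12(v-r^k)$ lies in $x+B_\eta(x)\subset(1+\eta)D$. Since $v=\frac23w+\frac13r^k$, inequality (9) gives

$$m\ge f(v)\ge\tfrac23(m-\eta V)+\tfrac13f(r^k).$$

Thus $f(r^k)\le m+2\eta_kV$, while $r^k\in(1+\eta_k)D$. Every limit point of $\{r^k\}$ is therefore feasible and optimal.

(iii) By (i), the algorithm stops no later than iteration $K=\lceil\log_2(V/\varepsilon)\rceil$. By Theorem 2.1, the total number of sites is at most

$$\sum_{k=0}^KC^n2^{k(n-1)/2}\le4C^n(2V/\varepsilon)^{(n-1)/2}.$$

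Lemma 2.4 now bounds the number of simplices. Each site produces at most $360^n$ candidates, and each candidate is tested by two evaluations of $g$. After iteration 0, each frame costs at most $2\cdot360^n$ evaluations. □

**REMARK.** The theorem counts simplices, linear programs and function evaluations. It does not count the operations on explicit polytopes in Section 2. The constants are large, and no claim of practical efficiency is made.

## 4. Lower Bounds and Comparison with Earlier Methods

**DEFINITION 4.1.** An $n$-simplex $M$ is *$\varepsilon$-settled* if $\varphi_M\ge m-\varepsilon$ on $M\cap D$.

When a branch and bound method based on (2) stops with gap at most $\varepsilon$, every simplex that it has not refined is $\varepsilon$-settled. This includes simplices deleted as infeasible, simplices inside $D$, and the inner simplices of HTV. The same is true if $P$ is replaced by $D$ in (2). These simplices cover $D$ or, as in Section 3, at least $\partial D$.

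The first result shows that the number of simplices in Theorem 3.1 is optimal up to the value of $C$.

**THEOREM 4.1.** *Let $D=U$ and $f(x)=-|x|^2$, so that (1) holds with $V=8$. For $\varepsilon>0$, every cover of $\partial D$ by $\varepsilon$-settled simplices has at least*

$$\frac{n!\,\omega_n}{(n+1)^2(8\varepsilon)^{(n-1)/2}}\ \ge\ (cn)^{n/2}(V/\varepsilon)^{(n-1)/2}$$

*members.*

*Proof.* Let $M=\operatorname{conv}\{v^0,\dots,v^n\}$ be $\varepsilon$-settled, and let $z=\sum t_jv^j\in M\cap\partial U$. Then

$$\sum t_j|v^j-z|^2=f(z)-\varphi_M(z)\le\varepsilon.$$

Hence some vertex $v^i$ satisfies $|v^i-z|^2\le\varepsilon$, and

$$\sum_jt_j|v^j-v^i|^2=\sum_jt_j|v^j-z|^2+|z-v^i|^2\le2\varepsilon.$$

It follows that $\sum_jt_j|v^j-v^i|\le\sqrt{2\varepsilon}$. So $z$ lies in the simplex $T_i$ with vertex $v^i$ and edges of length $\sqrt{2\varepsilon}$ in the directions $v^j-v^i$, $j\ne i$.

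By Hadamard's inequality, each facet of $T_i$ has area at most $(8\varepsilon)^{(n-1)/2}/(n-1)!$. The set $T_i\cap\partial U$ lies in the boundary of the convex set $T_i\cap U$, so its area is at most the surface area of $T_i$. Thus $M$ covers an area of at most $(n+1)^2(8\varepsilon)^{(n-1)/2}/(n-1)!$, out of the total $n\omega_n$. Finally, $n!\,\omega_n\ge(n/e)^n(2/\sqrt n)^n$. □

We turn to radial subdivisions. Fix an $n$-simplex $M_0$, put $d=n+1$, and let $\lambda(x)\in\mathbb R^d$ be the barycentric coordinate vector of $x$ with respect to $M_0$. For an $n$-simplex $M$ with vertices $v^j$, put $w_j=\lambda(v^j)$ and

$$\sigma(M):=\frac{|\det(w_0,\dots,w_n)|}{|w_0|\cdots|w_n|}.$$

This is the polar sine of the vectors $w_j$ (cf. Eriksson, 1978). Hadamard's inequality gives $\sigma(M)\le1$. The following property is what limits radial subdivision.

**LEMMA 4.1.** *If $\{M_i\}$ is a radial subdivision of a simplex $M\subset M_0$, then $\sum_i\sigma(M_i)^2\le\sigma(M)^2$.*

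*Proof.* Let $w=\sum t_iw_i$ be the coordinate vector of the subdivision point. Then $\sigma(M_i)=\sigma(M)\,t_i|w_i|/|w|$. The vectors $w_i$ have nonnegative entries, so $|w|^2\ge\sum t_i^2|w_i|^2$. □

Consider the problems

$$\psi(x)=1-\tfrac12\sqrt d\,|\lambda(x)|,\qquad D=\{x\in M_0:\psi(x)\ge0\},\qquad f=\psi\ \text{ or }\ f=\min\{0,\psi\}.\tag{10}$$

Here $m\ge0$, and (1) holds with $V=2$. The mean of $|\lambda|^2$ over $M_0$ is $2/(d+1)$, so Markov's inequality gives $\operatorname{vol}D\ge\frac12\operatorname{vol}M_0$. Thus $M_0$ is within a factor 2 of the smallest enclosing simplex in volume.

The barycenters of all facets of $M_0$ lie in $D$. In particular, for $M_0=\operatorname{conv}\{0,e_1,\dots,e_n\}$, the customary construction of the initial simplex returns exactly $M_0$. This construction, which HTV also use, minimizes each $x_j$ and maximizes $\sum x_j$ over $D$.

**THEOREM 4.2.** *For either problem (10), start with $q$ simplices covering $D$. Repeatedly replace a member contained in $M_0$ by an arbitrary radial subdivision of it. If all members of the resulting family are 1-settled, then their number is at least*

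$$\frac1{4q}\Big(\frac{n+1}{16}\Big)^{n+1}.$$

*Proof.* Let the final family have $N$ members. By Lemma 4.1, they satisfy $\sum\sigma(M)^2\le q$.

Let $M$ be a member and $z=\sum t_jv^j\in M\cap D$. Then $\sum t_j\psi(v^j)\ge\varphi_M(z)\ge-1$, that is,

$$\sum t_j|w_j|\le b:=4/\sqrt d.$$

Hence the cone $\{s\lambda(z):0\le s\le1,\ z\in M\cap D\}$ lies in $\operatorname{conv}\{0,bw_0/|w_0|,\dots,bw_n/|w_n|\}$. The cone has $d$-dimensional volume $\operatorname{vol}(M\cap D)/(d!\operatorname{vol}M_0)$, and the enclosing simplex has volume $b^d\sigma(M)/d!$.

Summing over the family and applying the Cauchy–Schwarz inequality, we get

$$\frac12\le\frac{\operatorname{vol}D}{\operatorname{vol}M_0}\le b^d\sum\sigma(M)\le\Big(\frac{16}d\Big)^{d/2}\sqrt{Nq}.\qquad\square$$

With $q=1$, Theorem 4.2 applies to every radial rule started from $M_0$, even one that knows the problem completely. On the same problems and at the same accuracy, the algorithm of Section 3 needs only $(Cn)^{n/2}$ simplices.

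Finally, we show that the refinement rule of HTV had to be changed in order to obtain (3). Step numbers in the next proof refer to their article.

**THEOREM 4.3.** *Run the algorithm of HTV, without the options in its remarks, with $M_0=\operatorname{conv}\{0,e_1,\dots,e_n\}$ and with $p$ the barycenter of $M_0$. Assume that the linear programs return vertices, and that ties between longest edges are broken by a rule depending only on the simplex.*

(a) *On a problem with $V=2$, it generates at least $\frac1{4(n+2)}\big(\frac{n+1}{16}\big)^{n+1}$ simplices to reach accuracy 1.*

(b) *There is $c_n>0$ such that, for every sufficiently small $\varepsilon>0$, it needs at least $c_n\varepsilon^{-(n-1)}$ iterations to reach accuracy $\varepsilon$ on some problem with $V=2$.*

*Proof.* Suppose first that $f=0$ on $D$ and $f<0$ on $M_0\setminus D$. The upper bound is then always $0$. The initial cover consists of at most $n+1$ corner simplices in $M_0$ and an inner simplex, which is never refined.

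We claim that every later refinement is a bisection. Let $M$ be the selected simplex and $\bar r$ the solution of its linear program.

- If $\bar r\notin D$, then $f(\bar r)<0$, and Step k.3.1 bisects.
- If $\bar r\in D\cap\partial M$, Step k.3.2 bisects.
- Otherwise $\bar r\in D\cap\operatorname{int}M$ is a vertex of $P$, so $\bar r\in\partial D$. The directions from the vertices of $M$ to $\bar r$ positively span $\mathbb R^n$, so one of them leaves $D$ at once. Its extension factor is $\mu_i=1$, and Step k.3.3 bisects.

(a) Apply Theorem 4.2 to (10), with $f=\min\{0,\psi\}$ and $q\le n+2$.

(b) Choose $\nu\in[1,2]^n$ and $t\in(0,1/(2n)]$ independently and uniformly. Put

$$\ell(x)=\langle\nu,x\rangle-t,\qquad D=M_0\cap\{\ell\ge0\},\qquad f=\min\{0,\ell,\lambda_0,\dots,\lambda_n\}.$$

Then (1) holds with $V=2$, and $p\in\operatorname{int}D$. The points $z^i$ and $s^i$, $0\le i\le n$, of Steps 0.2 and 0.4 are the barycenters of the facets of $M_0$. The initial corner simplices are therefore $M_0\cap\{\lambda_i\ge1/n\}$. Their bisection trees do not depend on $(\nu,t)$.

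Bisection is exhaustive (HTV, Lemma 3.1). Following a branch that contains the origin, we find a node $M^*$ on which $\sum x_j\le1/(4n)$. On $M^*$ we have $0\le\langle\nu,x\rangle\le1/(2n)$.

Let $M\subset M^*$ be a node whose longest edge $[u,v]$ has length $L\ge L_0:=22\sqrt n\,\varepsilon$. Some coordinate of $u-v$ has modulus at least $L/\sqrt n$. Conditioning on the other coordinates of $\nu$ shows that

$$|\langle\nu,u-v\rangle|\ge L/(4\sqrt n)$$

with probability at least $\frac12$. Given such a $\nu$, with probability at least $\sqrt nL/4$ the function $\ell$ vanishes at a point $x=(1-s)u+sv$ with $\frac14\le s\le\frac34$. In that case $x\in D$ and

$$\varphi_M(x)=-s(1-s)|\langle\nu,u-v\rangle|\le-\frac{3L}{64\sqrt n}<-\varepsilon.$$

Thus $M$ fails to be $\varepsilon$-settled with probability at least $L_0/8$. Its ancestors then fail as well, by monotonicity of convex envelopes. So the algorithm must generate and bisect $M$ before it stops.

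Let $\varepsilon$ be so small that $L_0\le\operatorname{diam}M^*$. The first descendants of $M^*$ with diameter less than $L_0$ partition $M^*$, and each has volume at most $L_0^n$. They have at least $\operatorname{vol}M^*/(2L_0^n)$ distinct parents, all of diameter at least $L_0$. The expected number of iterations is therefore at least $\operatorname{vol}M^*\cdot L_0^{1-n}/16$, and some pair $(\nu,t)$ requires at least this many. □

**REMARK.** Theorem 4.2 concerns radial subdivisions inside $M_0$. It does not cover arbitrary partitions or other initial simplices. It separates radial rules from covers when $n\varepsilon/V$ is large. Whether radial rules need $(cn)^n(V/\varepsilon)^{(n-1)/2}$ simplices at all accuracies is left open.
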